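\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact,medium]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{condition}{\normalfont\scshape Assumption}
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cov}{\mathrm{cov}_n}
\newcommand{\bcov}{\overline{\mathrm{cov}}_n}
\newcommand{\Var}{\operatorname{Var}}
\newenvironment{pf}{\noindent\textsc{Proof.}\ }{\hfill$\square$\medskip}

\begin{document}
\title{\textsc{Exact Coverage When the Bias Cannot Be Estimated}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study confidence bands for a regression function of H\"older smoothness $s$ in dimension $d$, centered at an estimator whose bias is as large as its standard deviation. Uniformly over a H\"older ball, this bias cannot be estimated, even up to centered noise. We show that its distribution across locations can be estimated. Prepivoting then gives bands that asymptotically cover exactly the nominal fraction of the function, with no extra smoothness and no known bound on the bias. (i)~For local polynomial estimators at the MSE-optimal bandwidth and $s\ge d/2$, the minimax coverage error over a window of $N$ bandwidth cells is $N^{-s/(2s+d)+o(1)}$. (ii)~A single rule, which does not use $s$, calibrates any black-box estimator whose error is not of smaller order than the minimax rate. (iii)~At polynomially faster rates exact calibration is impossible. For $s>d/4$ we find the shortest honest band, including its constant, which is a step function of the rate with infinitely many steps.
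\end{abstract}

\noindent\textsc{Keywords}: Asymptotic bias, average coverage, bootstrap calibration, minimax rate, moment problem, nonparametric regression, prepivoting.

\section{Introduction}

\textsc{Let $\beta$ be} a regression function of smoothness $s$ on $[0,1]^d$, and let $\hat\beta$ be a kernel-type estimator whose bandwidth $h$ has the order that minimizes mean squared error (MSE). Then
\begin{equation}\label{eq:T}
T_n(x):=(nh^d)^{1/2}(\hat\beta(x)-\beta(x))=B_n(x)+\xi_n(x),
\end{equation}
where $\xi_n(x)$ is centered and asymptotically normal, and the bias $B_n(x)$ has the same order as $\xi_n(x)$. The usual routes to a confidence interval are to shrink $h$, to estimate $B_n$ using smoothness beyond $s$ (Calonico, Cattaneo, and Farrell, 2018), or to guard against the largest bias allowed by a known bound (Armstrong and Koles\'ar, 2020).

Cavaliere, Gon\c{c}alves, Nielsen, and Zanelli (2024), henceforth CGNZ, observed that what must be estimated is not the bias but the distribution $H$ of the bootstrap p-value. An estimate of $H$ turns that p-value into a uniform one by the prepivoting of Beran (1987). They obtain such an estimate when the bootstrap bias $\hat B_n$ equals $B_n$ plus centered noise, so that
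\begin{equation}\label{eq:cgnz}
T_n(x)-\hat B_n(x)\to_d F
\end{equation}
for a continuous cdf $F$ that is free of the bias. In their nonparametric example, (\ref{eq:cgnz}) holds for a fixed function with three derivatives and a bandwidth tuned to two. Their later work (2025) relates this construction to robust bias correction. Over the class of functions for which the bandwidth is optimal, however, no statistic $\hat B_n$ satisfies (\ref{eq:cgnz}) uniformly; see Lemma~\ref{lem:point}.

We ask whether $H$ can be estimated even then. The answer is yes once $x$ ranges over a window, and the window needs to be only slightly wider than the bandwidth. Our criterion is the fraction of the window on which the reported band contains $\beta$. We call a band exact if this random fraction converges in probability to $1-\alpha$. There are three main results. Each allows an unknown design density, unknown heteroskedastic and non-Gaussian errors, and a H\"older ball of unknown radius.

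First, for a local polynomial estimator and a window of volume $Nh^d$ with $N\to\infty$, we construct an exact band with coverage error $N^{-s/(2s+d)+o(1)}$. No data-driven critical value has a better exponent, however many bootstrap iterations it uses (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

Second, the estimator can be arbitrary. One rule, applied to held-out data, finds the half-width that an oracle knowing $\beta$ would use. It requires that half-width to exceed $(n\log n)^{-s/(2s+d)}$ by a power of $\log\log n$, which includes all errors of the minimax order $n^{-s/(2s+d)}$ or larger (Theorem~\ref{thm:box}).

Third, we determine what happens beyond this threshold. Suppose that the error has order $n^{-r}$ and, after rescaling, distribution $\mu$ across locations. Let
\begin{equation}\label{eq:rk}
r_k:=\frac{s}{2s+d-d/(2k)},\quad k\ge1,\qquad r_0:=\infty ,
\end{equation}
so that $r_k\downarrow s/(2s+d)$. For $r_{k+1}<r<r_k$, the shortest half-width that an honest procedure can guarantee is $n^{-r}$ times the largest absolute $(1-\alpha)$-quantile compatible with the first $2k$ moments of $\mu$ (Theorem~\ref{thm:stairs}). For normal $\mu$ and $\alpha=0.05$, the multiplier rises from $1.96$ through infinitely many steps, ending with $2.55$, $2.68$, $4.47$, and $\infty$.

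Coverage across the function goes back to Wahba (1983) and Nychka (1988). Hall and Horowitz (2013) calibrate a bootstrap band across $x$; the noise in their bias estimate makes it conservative. Cai, Low, and Ma (2014) construct bands that cover at most points and adapt in rate up to twice the assumed smoothness, which is our boundary $r_1$. Their results concern orders of magnitude, whereas ours concern exact coverage and sharp constants. Armstrong, Koles\'ar, and Plagborg-M{\o}ller (2022) obtain average coverage in normal means models by taking the worst case given two or four moments of the bias. Our third result identifies when each such moment bound is optimal in regression. Some smoothness is needed for any band of vanishing width (Barber, 2020).

Our tools come from functional estimation. In Gaussian white noise, the exponents $r_k$ and the rate $(n\log n)^{-s/(2s+d)}$ arise in the estimation of $L_p$ norms (Lepski, Nemirovski, and Spokoiny, 1999; Han, Jiao, and Mukherjee, 2020). We take the method of moment-matching priors from the first of these papers and from Cai and Low (2011). Our truncation across scales is in the spirit of Smolyak (1963) and Kerkyacharian and Picard (1996), and the second result uses the deconvolution kernels of Stefanski and Carroll (1990).

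Section~\ref{sec:ex} presents two examples. Section~\ref{sec:gen} gives the general results, Section~\ref{sec:ex2} returns to the examples, and Section~\ref{sec:conc} concludes. Four auxiliary lemmas are proved in the appendix.

\subsection*{Notation}

Distances in $\mathbb R^d$ are in the maximum norm. For a cube $A$ of volume $|A|$, we write $\av{f}:=|A|^{-1}\int_Af(x)dx$. The H\"older norm of order $s$ is the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-H\"older constants of those of order $\lceil s\rceil-1$. Its ball of radius $M$ is $\Lambda(s,M)$. For a law $\nu$ on $\mathbb R$, $m_p(\nu)$ is the $p$th moment and $q_a(\nu):=\inf\{w:\nu([-w,w])\ge a\}$. For a random variable, $\|\cdot\|_p$ is the $L_p$ norm. The standard normal cdf is $\Phi$, and $\alpha\in(0,1)$ is fixed. Constants $C$ do not depend on $n$ and may change from line to line.

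\section{Examples}\label{sec:ex}

\subsection{Smoothing at the MSE-optimal bandwidth}\label{sec:ex-k}

\noindent\textsc{Setup}. Take $d=1$, $s=2$, and $h=c_0n^{-1/5}$. CGNZ use an equispaced design and a symmetric, compactly supported kernel density $\mathcal K$, which we take to be Lipschitz.

\smallskip
\noindent\textsc{Bootstrap}. When data are resampled around $\hat\beta$, the statistic $T_n-\hat B_n$ has mean $-(nh)^{1/2}(I-S_h)^2\beta$, where $S_h$ is the smoothing operator. The functions $\beta_n(x)=ah^2\cos(x/h)$ lie in $\Lambda(2,a)$, and for them this mean is
\[
-ac_0^{5/2}\Big(1-\int\mathcal K(t)\cos t\,dt\Big)^2\cos(x/h)+o(1)
\]
at interior points. The prepivoted two-sided interval therefore undercovers along this sequence, even on average over $x$. Averaging by itself does not solve the problem.

\subsection{Black-box learners}\label{sec:ex-b}

\noindent\textsc{Setup}. A forest, a neural network, or some other algorithm returns a function $\bar\beta$. We have a held-out sample and want $w$ such that $\bar\beta\pm w$ contains $\beta$ on 95\% of the domain.

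\smallskip
\noindent\textsc{Bootstrap}. No expansion like (\ref{eq:T}) is available, so nothing guarantees that rerunning the algorithm on bootstrap data reproduces its bias. Quantiles of held-out residuals give a prediction band, whose width does not shrink.

\section{General results}\label{sec:gen}

\subsection{Framework and failure at a single point}

We observe $y_i=\beta(x_i)+\varepsilon_i$, $i=1,\dots,n$.

\begin{condition}\label{as:model}
(i) The $x_i$ are i.i.d.\ on $[0,1]^d$ with density between $1/C_0$ and $C_0$. (ii)~Given the design, the $\varepsilon_i$ are independent with mean zero, variance at least $1/C_0$, and fourth moment at most $C_0$. (iii)~$\beta\in\Lambda(s,M)$, where $0<s\le\bar s$ for a known integer $\bar s$.
\end{condition}

All upper bounds below are uniform over this model for fixed $(C_0,s,M)$, and no procedure uses $C_0$ or $M$. Lower bounds are proved in the \emph{Gaussian submodel}, where the design is uniform and the errors are $N(0,1)$.

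Local polynomial estimators have degree $\bar s-1$. Their kernel is bounded, nonnegative, supported on $[-1,1]^d$, and bounded away from zero on $[-1/2,1/2]^d$. Let $\tilde\beta(x)=\sum_iw_i(x)y_i$ be such an estimator with bandwidth $g$, computed from $n'$ observations, and put $\tau:=(n'g^d)^{-1/2}$. Write $V(x)$ for its variance given the design, and $\hat V(x):=\sum_iw_i(x)^2(y_i-\tilde\beta(x_i))^2$ for its wild bootstrap variance. By Lemma~\ref{lem:design}, on a design event of probability tending to one, all the estimators used below satisfy
\begin{equation}\label{eq:lp}
\begin{gathered}
w_i(x)=0\text{ if }|x_i-x|>g,\qquad |w_i(x)|\le C\tau^2,\qquad \textstyle\sum_i|w_i(x)|\le C,\\
|E\tilde\beta(x)-\beta(x)|\le Cg^s,\qquad \tau^2/C\le V(x)\le C\tau^2,\\
\|\hat V(x)-V(x)\|_2\le C\tau^2(\tau+g^s)
\end{gathered}
\end{equation}
for every $x$. From now on we condition on a design in this event. We write $\tau_g:=(ng^d)^{-1/2}$.

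Let $\hat\beta$ be the full-sample estimator with $h=c_0n^{-1/(2s+d)}$, and define $T_n$ and $B_n:=ET_n$ as in (\ref{eq:T}). Then $h^s/\tau_h$ is constant and $|B_n|\le C$. The following two-point argument, of the type used by Low (1997), shows that changing the bootstrap scheme cannot restore (\ref{eq:cgnz}).

\begin{lemma}\label{lem:point}
Fix $x$. In the Gaussian submodel there is no statistic $\hat B_n$ and continuous cdf $F$ such that $T_n(x)-\hat B_n\to_dF$ along every sequence $\beta_n\in\Lambda(s,M)$.
\end{lemma}

\begin{pf}
Let $\varphi$ be smooth and compactly supported with $\varphi(0)=1$. For fixed $\lambda\ge1$ and $g=h/\lambda$, the function $\beta_n=ag^s\varphi((\cdot-x)/g)$ lies in $\Lambda(s,M)$ if $a>0$ is small. The statistic $\hat\beta(x)/\tau_h-\hat B_n$ would have limit $F$ under $\beta=0$ and limit $F(\cdot-t)$ under $\beta_n$, where $t=\beta_n(x)/\tau_h$ is a fixed multiple of $\lambda^{-s}$. The total variation distance between the two laws of the data is at most $C(ng^{2s+d})^{1/2}\le Ct^{1+d/(2s)}$. Hence $\sup_z|F(z)-F(z-t)|=o(t)$ as $t\downarrow0$, which forces $F$ to be constant.
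\end{pf}

\subsection{Prepivoting over a window}

\begin{condition}\label{as:window}
$s\ge d/2$, and $A=A_n\subseteq[0,1]^d$ is a cube with $N:=|A|/h^d\to\infty$.
\end{condition}

The divergence of $N$ may be arbitrarily slow. Set
\[
\eta:=N^{-s/(2s+d)},\qquad K:=\Big\lceil\frac{\log N}{\log\log N}\Big\rceil,\qquad L:=\Big\lfloor\frac{\log_2N}{2s+d}\Big\rfloor .
\]
With $V$, $\hat V$, and $w_i$ those of $\hat\beta$, let $v:=V^{1/2}/\tau_h$ and $\hat v:=\max\{\hat V^{1/2}/\tau_h,1/\log K\}$. Apart from the floor on $\hat v$, the centered Gaussian wild bootstrap p-value is $\hat p_n(x):=\Phi(T_n(x)/\hat v(x))$. The band $\hat\beta\pm c\,\tau_h\hat v$ has coverage
\[
\cov(c):=\av{\I{|T_n|\le c\hat v}}.
\]
Both are governed by the cdf $G(z):=\av{\Phi(z-B_n/v)}$. Expanding $\Phi$ in a Taylor series reduces the estimation of $G$ to that of the moments $\av{(B_n/v)^p}$.

Split the sample into $K$ folds of nearly equal size. Let $\tilde\beta_{j,l}$ be the estimator from fold $j$ with bandwidth $2^{-l}h$, for $0\le l\le L$. If bootstrap data are generated around $\tilde\beta_{j,l}$, the bootstrap bias of $\hat\beta$ is
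\[
\hat B_{j,l}(x):=\tau_h^{-1}\Big(\sum_{i=1}^nw_i(x)\tilde\beta_{j,l}(x_i)-\tilde\beta_{j,l}(x)\Big).
\]
For large $l$ this is nearly unbiased for $B_n(x)$ but very noisy. Define $D_{j,0}:=\hat B_{j,0}$ and $D_{j,l}:=\hat B_{j,l}-\hat B_{j,l-1}$, and let
\begin{equation}\label{eq:Ghat}
\hat M_p:=\sum_{l_1+\dots+l_p\le L}\ \prod_{j=1}^pD_{j,l_j},\qquad
\hat G(z):=\Phi(z)+\sum_{p=1}^K\frac{(-1)^p\Phi^{(p)}(z)}{p!}\av{\hat M_p/\hat v^p}.
\end{equation}
Products across folds estimate powers of $B_n$ without reference to the error distribution. The constraint on $l_1+\dots+l_p$ drops the terms with small mean and large variance.

The prepivoted p-value is $\tilde p_n(x):=\hat H_n(\hat p_n(x))$, where $\hat H_n:=\hat G\circ\Phi^{-1}$. The calibrated critical value $\hat c_n$ is the smallest $c\ge0$ with $\hat G(c)-\hat G(-c)=1-\alpha$. It exists because $\hat G$ is continuous with limits $0$ and $1$.

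\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:model} and~\ref{as:window}, for every $\epsilon>0$,
\[
\sup_{u\in[0,1]}\big|\av{\I{\tilde p_n\le u}}-u\big|+|\cov(\hat c_n)-(1-\alpha)|=O_p(\eta N^{\epsilon}).
\]
\end{theorem}

\begin{pf}
By (\ref{eq:lp}), $v$ is bounded above and away from zero, and $\|\hat v-v\|_2\le C\tau_h$ for large $n$. Since $N\le h^{-d}$, we also have $\tau_h\le CN^{-s/d}\le CN^{-1/2}$.

\emph{Step 1: the realized distribution.} We claim that
\begin{equation}\label{eq:real}
\sup_z\big|\av{\I{T_n/\hat v\le z}}-G(z)\big|=O_p(N^{-1/2}+\tau_h^{2/3})=O_p(\eta N^{-\kappa})
\end{equation}
for some $\kappa>0$. Let $Z:=T_n/v$. The Berry--Esseen theorem gives $|P(Z(x)\le z)-\Phi(z-B_n(x)/v(x))|\le C\tau_h$. Lemma~\ref{lem:dep} then gives $E\sup_z|\av{\I{Z\le z}}-G(z)|\le CN^{-1/2}$. Put $t=\tau_h^{2/3}$. By Chebyshev's inequality, the fraction of $A$ on which $|\hat v/v-1|>t$ has mean at most $Ct$. At the other points,
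\[
\I{Z\le z-t|z|}\le\I{T_n/\hat v\le z}\le\I{Z\le z+t|z|},
\]
and $\sup_z|G(z\pm t|z|)-G(z)|\le Ct$ because $B_n/v$ is bounded. This proves the first bound in (\ref{eq:real}). The second holds because $1/2$ and $2s/(3d)$ both exceed $s/(2s+d)$.

\emph{Step 2: the mean of $\hat M_p$.} By (\ref{eq:lp}), $|E\hat B_{j,l}-B_n|\le C2^{-ls}$. Put $b_{j,l}:=ED_{j,l}$ for $l\le L$ and $b_{j,L+1}:=B_n-E\hat B_{j,L}$. Then $B_n=\sum_{l=0}^{L+1}b_{j,l}$ for each $j$, and $|b_{j,l}|\le C2^{-ls}$. Write $|\mathbf l|=l_1+\dots+l_p$. The folds are independent, so
\begin{equation}\label{eq:mean}
|E\hat M_p-B_n^p|\le C^p\sum_{|\mathbf l|>L}2^{-s|\mathbf l|}\le C^p2^{-(s-\epsilon)L}\sum_{\mathbf l}2^{-\epsilon|\mathbf l|}\le C^p\eta N^\epsilon .
\end{equation}
Here we may assume $\epsilon<s$, and $C$ depends on $\epsilon$ but not on $p$.

\emph{Step 3: the fluctuation of $\hat M_p$.} By (\ref{eq:lp}), $\|D_{j,l}(x)\|_2\le CK^{1/2}2^{ld/2}$. Independence of the folds gives
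\[
\|\hat M_p(x)\|_2\le(CK^{1/2})^p\,2^{(d/2+\epsilon)L}\sum_{\mathbf l}2^{-\epsilon|\mathbf l|}\le(CK^{1/2})^pN^{1/2}\eta N^\epsilon .
\]
The variable $\hat M_p(x)$ uses only observations within $2h$ of $x$. By Lemma~\ref{lem:dep}, the standard deviation of $\av{\hat M_p/v^p}$ is therefore at most $(CK^{1/2})^p\eta N^\epsilon$. Next, $|\hat v^{-p}-v^{-p}|\le p(\log K)^{p+1}|\hat v-v|$ for large $n$, and $\|\hat v-v\|_2\le CN^{-1/2}$. The Cauchy--Schwarz inequality and (\ref{eq:mean}) now give, for $1\le p\le K$,
\begin{equation}\label{eq:mom}
E\big|\av{\hat M_p/\hat v^p}-\av{(B_n/v)^p}\big|\le K^{p/2}(C\log K)^{K+1}\eta N^\epsilon .
\end{equation}

\emph{Step 4: summation.} Fourier inversion gives $|\Phi^{(p)}|\le(2\pi)^{-1}\int|t|^{p-1}e^{-t^2/2}dt\le(p!)^{1/2}$. By Taylor's theorem, (\ref{eq:mom}), and $K^p/p!\le e^K$,
\[
E\sup_z|\hat G(z)-G(z)|\le\frac{C^{K+1}}{\{(K+1)!\}^{1/2}}+Ke^{K/2}(C\log K)^{K+1}\eta N^\epsilon .
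\]
We have $K\log K=(1+o(1))\log N$ and $K\log\log K=o(\log N)$. The right side is thus $N^{-1/2+o(1)}+\eta N^{\epsilon+o(1)}$.

Finally, let $\Delta$ be the sum of $\sup_z|\hat G(z)-G(z)|$ and the left side of (\ref{eq:real}). Since $G$ is continuous and strictly increasing, the two terms in the theorem are at most $\Delta$ and $2\Delta$. As $\epsilon$ was arbitrary, the result follows.
\end{pf}

\subsection{The limit to refinement}

CGNZ (Remark~A.2) conjecture that further bootstrap iteration yields refinements in the presence of bias. For coverage over a window, uniformly in $\beta$, the exponent in Theorem~\ref{thm:upper} is already the best possible.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:window} hold in the Gaussian submodel. For every $\epsilon>0$ and every sequence of possibly randomized statistics $\check c_n\ge0$,
\[
\liminf_{n\to\infty}\sup_{\beta\in\Lambda(s,M)}P\big(|\cov(\check c_n)-(1-\alpha)|>\eta N^{-\epsilon}\big)\ge\tfrac12 .
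\]
\end{theorem}

\begin{pf}
We may assume $\epsilon<\kappa$, with $\kappa$ as in (\ref{eq:real}). Let $z_0:=\Phi^{-1}(1-\alpha/2)>0$. The Hermite recursion $He_{p+1}(z)=zHe_p(z)-pHe_{p-1}(z)$ shows that $He_{p-1}$ and $He_{p+1}$ cannot both vanish at $z_0$. Hence we can fix an even $p\ge2$ with $\Phi^{(p)}(z_0)\ne0$ and $s/\{(2s+d)(p-1)\}<\epsilon$. Put $\lambda:=N^{1/\{(2s+d)(p-1)\}}$, so that
\begin{equation}\label{eq:sep}
\eta N^{-\epsilon}=o(\lambda^{-sp}).
\end{equation}
Let $\mu_0$ and $\mu_1$ be the Binomial$(p,1/2)$ law conditioned to be even and odd, respectively. Their first $p-1$ moments agree and their $p$th moments differ.

Pack $A$ with $J\asymp N\lambda^d$ cubes of side $g:=h/\lambda$. With bumps $\varphi_j$ as in Lemma~\ref{lem:mix}, let
\[
\beta=ag^s\sum_{j=1}^J\zeta_j\varphi_j,
\]
where the $\zeta_j$ are i.i.d.\ from $\mu_0$ or from $\mu_1$. For small $a>0$, both priors are supported on $\Lambda(s,M)$. Moreover,
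\[
J(ng^{2s+d})^p\le CN\lambda^{d-(2s+d)p}=C\lambda^{-2s}\to0 .
\]
By Lemma~\ref{lem:mix}, the two marginal laws $P_0$ and $P_1$ of the data have total variation distance $o(1)$.

By linearity, $B_n/v=\sum_j\zeta_ja_j$ for nonrandom functions $a_j$ with $\sum_j|a_j|\le C\lambda^{-s}$. Since $|\sum_iw_i(x)\varphi_j(x_i)|\le C\lambda^{-d}\to0$, we have $|a_j(x)|\ge\lambda^{-s}/C$ wherever $\varphi_j(x)=1$. As $p$ is even, $\av{\sum_ja_j^p}\ge\lambda^{-sp}/C$.

Let $\psi_c(b):=\Phi(c-b)-\Phi(-c-b)$, and let $\Gamma_i(c)$ be the mean of $\av{\psi_c(B_n/v)}$ under prior $i$. The first $p-1$ moments of $\sum_j\zeta_ja_j(x)$ are the same under the two priors. The $p$th moments differ by $\{m_p(\mu_1)-m_p(\mu_0)\}\sum_ja_j(x)^p$. Taylor's theorem gives, uniformly in $c$,
\[
\Gamma_1(c)-\Gamma_0(c)=\frac{2\Phi^{(p)}(c)}{p!}\{m_p(\mu_1)-m_p(\mu_0)\}\Big\langle\sum_ja_j^p\Big\rangle+O(\lambda^{-s(p+1)}).
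\]
Thus $|\Gamma_1-\Gamma_0|\ge\lambda^{-sp}/C$ on a fixed neighborhood of $z_0$. Define
\[
\mathcal E_i:=\{c\ge0:|\Gamma_i(c)-(1-\alpha)|\le2\eta N^{-\epsilon}\}.
\]
Both sets eventually lie in that neighborhood, because $\Gamma_i\to2\Phi-1$ uniformly. By (\ref{eq:sep}) they are then disjoint, so $P_0(\check c_n\in\mathcal E_0)+P_1(\check c_n\in\mathcal E_1)\le1+o(1)$.

Step~1 of the previous proof also applies under the joint law of the $\zeta_j$ and $\varepsilon_i$, since $T_n(x)$ depends only on those located within $2h$ of $x$. It gives $\sup_c|\cov(c)-\Gamma_i(c)|=o_p(\eta N^{-\epsilon})$ under prior $i$. Hence a coverage error of at most $\eta N^{-\epsilon}$ implies $\check c_n\in\mathcal E_i$, up to an event of vanishing probability. Under one of the priors this has probability at most $1/2+o(1)$.
\end{pf}

\begin{remark}
Theorem~\ref{thm:lower} concerns one critical value for the window. Some restriction of this kind is necessary: a band that is the whole line on a fraction $1-\alpha$ of $A$, and empty elsewhere, has no coverage error.
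\end{remark}

\subsection{Arbitrary estimators}

From now on $A=[0,1]^d$, and $\bar\beta=\bar\beta_n$ is any bounded measurable function. If it was fitted on independent data, we condition on those data. Let $e:=\bar\beta-\beta$, and let $\mu_n$ be the law of $e(X)$ for $X$ uniform on $A$. The band $\bar\beta\pm w$ has coverage $\bcov(w):=\mu_n([-w,w])$, so the oracle half-width is $q_{1-\alpha}(\mu_n)$. We call a half-width $\hat w$ \emph{honest} if, for every $\epsilon>0$, $P(\bcov(\hat w)\ge1-\alpha-\epsilon)\to1$ uniformly over the model.

Put $\omega:=\log\log n$ and $Q:=n^{1/\omega}$. Let $\mathcal G$ be the set of bandwidths $g=2^{-j}$ with $Q/n\le g^d\le1/Q$. For $g\in\mathcal G$, let $\tilde\beta_g$ be the full-sample local polynomial estimator, and let $\hat V_g$ be its bootstrap variance capped at $\omega^{1/2}\tau_g^2$. With $b_g:=\omega\tau_g(\log n)^{-1/2}$, define
\begin{align*}
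\hat\chi_g(t)&:=\big\langle\exp\{\mathrm it(\bar\beta-\tilde\beta_g)+t^2\hat V_g/2\}\big\rangle,\\
\hat F_g(w)&:=\frac1\pi\int\frac{\sin tw}{t}\,(1-b_g|t|)_+\operatorname{Re}\hat\chi_g(t)\,dt,
\end{align*}
and $\hat w_g:=\inf\{w\ge0:\hat F_g(w)\ge1-\alpha\}$. Let $\hat g$ be the smallest $g\in\mathcal G$ with $\hat w_g\ge\omega b_g$, or the largest element of $\mathcal G$ if there is none. Our half-width is $\hat w:=\hat w_{\hat g}$. It uses the least biased pilot whose resolution $b_g$ is still small relative to the band, and it does not involve $s$.

For known $s$ we also define $\hat w^\circ:=\hat w_{g_*}+\omega b_{g_*}$, where $g_*$ is the largest $g=2^{-j}$ with $g^s\le\tau_g(\log n)^{-1/2}$. Let $\rho_n:=(n\log n)^{-s/(2s+d)}$.

\begin{theorem}\label{thm:box}
Let Assumption~\ref{as:model} hold.
\begin{enumerate}
\item[(i)] Fix $0<\epsilon<\min\{\alpha,1-\alpha\}$ and put $q_\pm:=q_{1-\alpha\pm\epsilon}(\mu_n)$. Uniformly over the model and over all $\bar\beta$ with $q_-\ge\omega^3\rho_n$,
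\[
P\big((1-\epsilon)q_-\le\hat w\le(1+\epsilon)q_+\big)\to1 .
\]
\item[(ii)] If $e(X)/\delta_n$ converges in law to an atomless limit and $\delta_n/(\omega^3\rho_n)\to\infty$, then $\bcov(\hat w)\to_p1-\alpha$.
\item[(iii)] Both statements hold for $\hat w^\circ$, which is also honest for every sequence $\bar\beta_n$.
\end{enumerate}
\end{theorem}

\begin{pf}
Let $e_g:=\bar\beta-E\tilde\beta_g$, $\xi_g:=\tilde\beta_g-E\tilde\beta_g$, and $\chi_g(t):=\av{\exp(\mathrm ite_g)}$. Let $U$ be independent of $X$, with characteristic function $(1-|t|)_+$. By Fourier inversion, replacing $\hat\chi_g$ with $\chi_g$ in $\hat F_g$ gives $F_g(w):=P(|e_g(X)+b_gU|\le w)$. We first show that
\begin{equation}\label{eq:dec}
\max_{g\in\mathcal G}\sup_{w\ge0}|\hat F_g(w)-F_g(w)|\to_p0
\end{equation}
uniformly in $\bar\beta$.

For large $n$ the cap exceeds the true variance $V_g$, so capping can only reduce $|\hat V_g-V_g|$. For $|t|\le1/b_g$, both $\exp(t^2\hat V_g/2)$ and $\exp(t^2V_g/2)$ are at most $Q^{1/(2\omega^{1/2})}=Q^{o(1)}$. Now
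\[
\hat\chi_g(t)-\chi_g(t)=\big\langle\exp(\mathrm ite_g)\{\exp(-\mathrm it\xi_g+t^2\hat V_g/2)-1\}\big\rangle .
\]
We bound its $L_1$ norm in three steps. Replacing $\hat V_g$ by $V_g$ costs $Q^{o(1)}t^2\tau_g^2(\tau_g+g^s)$ by (\ref{eq:lp}). Replacing $\exp(-\mathrm it\xi_g)$ by its mean then costs $Q^{o(1)}|t|\tau_gg^{d/2}$ by Lemma~\ref{lem:dep}, since its variance is at most $t^2V_g$. Lastly, replacing the errors one at a time by normal variables with the same variances gives
\[
|E\exp(-\mathrm it\xi_g)-\exp(-t^2V_g/2)|\le C|t|^3\sum_i|w_i|^3\le C|t|^3\tau_g^4 .
\]
Divide these bounds by $|t|$ and integrate over $|t|\le1/b_g$. Using $\tau_g/b_g\le(\log n)^{1/2}=Q^{o(1)}$,
\[
E\sup_w|\hat F_g(w)-F_g(w)|\le Q^{o(1)}(\tau_g+g^s+g^{d/2})\le Q^{-\min\{1/2,s/d\}+o(1)} .
\]
The set $\mathcal G$ has $O(\log n)=Q^{o(1)}$ elements, so (\ref{eq:dec}) follows.

For large $n$ we have $g_*\in\mathcal G$ and $b_{g_*}\asymp\omega\rho_n$. For $g\le g_*$ we have $|e_g-e|\le Cg^s\le b_g$. Choose $R$ with $P(|U|>R-1)\le\epsilon/2$. Then
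\[
\bcov(w-Rb_g)-\epsilon/2\le F_g(w)\le\bcov(w+Rb_g)+\epsilon/2 .
\]
By (\ref{eq:dec}), with probability tending to one,
\begin{equation}\label{eq:sand}
q_--Rb_g\le\hat w_g\le q_++Rb_g\quad\text{for all }g\in\mathcal G\text{ with }g\le g_* .
\end{equation}
If $q_-\ge\omega^3\rho_n$, then $\hat w_{g_*}\ge\omega b_{g_*}$ for large $n$. Hence $\hat g\le g_*$ and $b_{\hat g}\le\hat w/\omega$. Now (\ref{eq:sand}) gives $q_-/(1+R/\omega)\le\hat w\le q_+/(1-R/\omega)$, which proves (i).

In (ii), $\bcov(\delta_nw)$ converges uniformly in $w$ to a continuous cdf $F_\infty$ with $F_\infty(0)=0$. Thus $q_-/\delta_n$ is bounded away from zero, (i) applies, and $\bcov(q_\pm)\to1-\alpha\pm\epsilon$. The claim follows because $\sup_w|F_\infty((1\pm\epsilon)w)-F_\infty(w)|\to0$ as $\epsilon\to0$.

For (iii), (\ref{eq:sand}) gives $q_-\le\hat w^\circ\le q_++C\omega^2\rho_n$ with probability tending to one, with no condition on $\bar\beta$.
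\end{pf}

\begin{remark}
The condition on $q_-$ says that $\bar\beta$ is not superefficient at $\beta$. Like the self-similarity condition of Gin\'e and Nickl (2010), it is a lower bound on an error, and it is what allows $\hat w$ to ignore $s$. The next theorem shows that its exponent cannot be improved, even when $s$ is known.
\end{remark}

\subsection{The price of a faster rate}

Let $\mu$ be a law with a positive density and finite moments of all orders. We say that the error has \emph{profile} $(r,\mu)$ if $n^re(X)$ converges to $\mu$ in law and in all moments. For $k\ge0$ define
\begin{align*}
\pi_k(w)&:=\sup\{\nu(|t|\ge w):m_p(\nu)=m_p(\mu)\text{ for }p\le2k\},\\
W_k(\mu)&:=\sup\{w:\pi_k(w)>\alpha\}.
\end{align*}
Then $W_0(\mu)=\infty$, and $W_k(\mu)$ is finite for $k\ge1$. Also, $W_k(\mu)>q:=q_{1-\alpha}(\mu)$ for every $k$. Indeed, $\I{|t|\ge q}$ is not a polynomial on $[-2q,2q]$, so a small perturbation of the density of $\mu$ on that interval raises $\mu(|t|\ge q)$ and preserves the moments of orders $0,\dots,2k$.

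For $k\ge1$, split the sample into $2k$ folds of nearly equal size. Put $\rho:=n^{-r_k}$, with $r_k$ as in (\ref{eq:rk}), and let $\tilde\beta_j$ be the estimator from fold $j$ with bandwidth $g:=\rho^{1/s}$. Define
\[
\hat m_p:=\Big\langle\prod_{j=1}^p(\bar\beta-\tilde\beta_j)\Big\rangle,\qquad\hat S:=|\hat m_{2k}|^{1/(2k)}+\rho\log n,
\]
\[
\hat w^{(k)}:=\sup\big\{q_{1-\alpha}(\nu):|m_p(\nu)-\hat m_p|\le\hat S^p(\log n)^{-1/2}\text{ for }1\le p\le2k\big\},
\]
with $\sup\emptyset:=0$.

\begin{theorem}\label{thm:stairs}
Let Assumption~\ref{as:model} hold with $s>d/4$.
\begin{enumerate}
\item[(i)] For $k\ge1$, $\hat w^{(k)}$ is honest for every sequence $\bar\beta_n$. If the error has profile $(r,\mu)$ with $r<r_k$, then $n^r\hat w^{(k)}\le W_k(\mu)+o_p(1)$.
\item[(ii)] Let $k\ge0$, $r>r_{k+1}$, and $\bar\beta_n\in\Lambda(s,M/2)$. Let $\check w$ be any half-width that is honest in the Gaussian submodel. For every $w<W_k(\mu)$ there is a sequence $\beta_n\in\Lambda(s,M)$ along which the error has profile $(r,\mu)$ and $P(n^r\check w>w)\to1$.
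\end{enumerate}
\end{theorem}

\begin{pf}
(i) We have $r_k\le r_1<s/d$, so $ng^d$ is a positive power of $n$ and (\ref{eq:lp}) applies. The definition of $r_k$ gives
\begin{equation}\label{eq:bal}
\tau_g\,g^{d/(4k)}=\rho .
\end{equation}
Let $S:=\av{e^{2k}}^{1/(2k)}$. We claim that, uniformly in $\bar\beta$,
\begin{equation}\label{eq:mp}
\|\hat m_p-m_p(\mu_n)\|_2\le C\rho(S+\rho)^{p-1},\qquad1\le p\le2k .
\end{equation}
Write $\bar\beta-\tilde\beta_j=e_j-\xi_j$, where $\xi_j$ is centered and $|e_j-e|\le C\rho$. Put $\bar e:=|e|+C\rho$ and expand the product. The term without noise differs from $m_p(\mu_n)$ by at most $C\rho\av{\bar e^{p-1}}$.

Consider a term with $b\ge1$ noise factors, and let $a:=p-b$. It has mean zero. Its integrand has $L_2$ norm at most $C\tau_g^b\bar e(x)^a$ and is independent at points more than $2g$ apart. Partition $A$ into congruent cubes $I$ of side between $g/2$ and $g$. By H\"older's inequality within and then across cubes, the standard deviation of the term is at most
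\[
C\tau_g^b\Big\{\sum_I\Big(\int_I\bar e^a\Big)^2\Big\}^{1/2}\le C\tau_g^b\,g^{d\min\{1-a/(2k),\,1/2\}}(S+\rho)^a .
\]
The minimum is at least $b/(4k)$. By (\ref{eq:bal}) the bound is at most $C\rho^b(S+\rho)^a$, which proves (\ref{eq:mp}).

If $S>\rho\log n$, then (\ref{eq:mp}) gives $\hat m_{2k}/S^{2k}\to_p1$. In all cases, therefore, $S+\rho=O_p(\hat S)$, and so $|\hat m_p-m_p(\mu_n)|=O_p(\hat S^p/\log n)$. With probability tending to one, $\mu_n$ is among the laws in the definition of $\hat w^{(k)}$, and then $\bcov(\hat w^{(k)})\ge1-\alpha$.

Under profile $(r,\mu)$ with $r<r_k$, we have $n^{rp}\hat m_p\to_pm_p(\mu)$ and $n^r\hat S=O_p(1)$. After rescaling by $n^r$, the first $2k$ moments of all the laws in that definition thus converge in probability to those of $\mu$. It remains to rule out a sequence $\nu_n$ with these limiting moments and $q_{1-\alpha}(\nu_n)\ge w_1>W_k(\mu)$. Such a sequence is tight. Any weak limit $\nu$ has $m_p(\nu)=m_p(\mu)$ for $p<2k$, $m_{2k}(\nu)\le m_{2k}(\mu)$, and $\nu(|t|\ge w_1)\ge\alpha$. This contradicts Lemma~\ref{lem:moment}(i).

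(ii) By Lemma~\ref{lem:moment}(ii), there is a finitely supported $\nu$ with the first $2k+1$ moments of $\mu$ and $\nu(|t|>w)>\alpha$. Take $\mu^{(m)}$ from Lemma~\ref{lem:moment}(iii), with $m\ge2k+1$. Take a bump $\varphi$ that equals one on a fraction at least $1-1/m$ of the unit cube. Tile $A$ with $J=g^{-d}$ cubes of side $g:=1/\lceil n^{r_{k+1}/s}\rceil$, and let
\[
\beta=\bar\beta_n-n^{-r}\sum_{j=1}^J\zeta_j\varphi_j,
\]
with $\zeta_j$ i.i.d.\ from $\nu$ or from $\mu^{(m)}$. For fixed $m$, $\beta\in\Lambda(s,M)$ eventually, because $n^{-r}g^{-s}\to0$. With $p=2k+2$, identity (\ref{eq:bal}) for $k+1$ gives
\[
J(n^{1-2r}g^d)^p\le Cn^{-2p(r-r_{k+1})}\to0 .
\]
By Lemma~\ref{lem:mix}, the two laws of the data have total variation distance $o(1)$.

Let $m$ be so large that $(1-1/m)\nu(|t|>w)>\alpha$. Under the first prior, the law of large numbers gives an $\epsilon>0$ such that $\bcov(wn^{-r})<1-\alpha-\epsilon$ with probability tending to one. Honesty then forces $P(n^r\check w>w)\to1$. The same must hold under the second prior.

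Under the second prior, the law of $n^re(X)$ and its moments converge in probability to those of $\zeta_1\varphi(X)$. These in turn converge to those of $\mu$ as $m\to\infty$. Convergence in law and in all moments is metrizable, so we can let $m=m_n\to\infty$ slowly enough to retain both conclusions. By Markov's inequality, some $\beta_n$ in the support of the second prior has both required properties.
\end{pf}

\begin{remark}
For $r\le s/(2s+d)$, Theorem~\ref{thm:box}(iii) gives an honest half-width with $n^r\hat w^\circ\to_pq_{1-\alpha}(\mu)$. For every larger $r$, Theorem~\ref{thm:stairs}(ii) shows that each honest band overcovers along some sequence with profile $(r,\mu)$. For $r_{k+1}<r<r_k$ the minimax constant is exactly $W_k(\mu)$. If $\mu$ is determined by its moments, the method of moments gives $W_k(\mu)\downarrow q_{1-\alpha}(\mu)$, so there are infinitely many distinct steps.
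\end{remark}

\section{Examples continued}\label{sec:ex2}

\subsection{Smoothing at the MSE-optimal bandwidth}

Consider the random-design, local linear version of Section~\ref{sec:ex-k}, so that $s=\bar s=2$ and $d=1$. Theorem~\ref{thm:upper} gives an exact band of width $O_p(n^{-2/5})$ around the uncorrected MSE-optimal estimator, assuming only a Lipschitz first derivative. For $A=[0,1]$ we have $N\asymp n^{1/5}$, and the minimax coverage error is $n^{-2/25+o(1)}$. The window may also shrink to a point of interest. With length $h\log n$, the error is $(\log n)^{-2/5+o(1)}$.

The derivative of $G$ is bounded away from zero on compact sets. Hence $\hat c_n-c_n\to_p0$, where $c_n$ solves $G(c)-G(-c)=1-\alpha$. This value lies between $\Phi^{-1}(1-\alpha/2)$ and the folded normal critical value at $\sup_A|B_n/v|$. Asymptotically, the band is thus no wider than a bias-aware interval with the same center and a correct bound on the bias. That interval has the stronger guarantee of coverage at every point, but it needs the bound.

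\subsection{Black-box learners}

In Section~\ref{sec:ex-b}, suppose that there are $n_0$ observations in all, and hold out $n\approx n_0(\log n_0)^{-1/2}$ of them. Then $\omega^3\rho_n=o(n_0^{-s/(2s+d)})$. A vanishing share of the data therefore suffices for Theorem~\ref{thm:box} to apply to a learner whose error has the full-sample minimax order or larger.

For faster rates, take $\mu=N(0,1)$ and $\alpha=0.05$. By symmetrization, $W_k$ solves a moment problem for $Y=t^2\ge0$ with moments $1,3,15,\dots$. For $k=1,2,3$, the value $y=W_k^2$ solves, respectively,
\[
\alpha y=1,\qquad\alpha\{2+(y-1)^2\}=2,\qquad\alpha y\{6+(y-3)^2\}=6 .
\]
The upper bounds are Markov's inequality for $Y$, $(Y-a)^2$, and $Y(Y-a')^2$, with $a=1-2/(y-1)$ and $a'=3-6/(y-3)$. They are attained by laws on $\{0,y\}$, $\{a,y\}$, and $\{0,a',y\}$. For $s=2$ and $d=1$, the shortest honest half-widths are $n^{-r}$ times the following constants.
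\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cccccc}\hline
$r$ & $\le\frac25$ & $\cdots$ & $(\frac{16}{39},\frac{12}{29})$ & $(\frac{12}{29},\frac8{19})$ & $(\frac8{19},\frac49)$ & $>\frac49$\\
constant & $1.96$ & $\cdots$ & $2.55$ & $2.68$ & $4.47$ & $\infty$\\\hline
\end{tabular}
\end{center}

\section{Concluding remarks}\label{sec:conc}

Prepivoting needs only the distribution of the p-value. In nonparametric regression, that distribution can be recovered across locations even though the bias at a given location cannot be. Recovery is possible up to the minimax estimation rate. At polynomially faster rates only finitely many moments remain available in the worst case, and they determine the shortest honest band.

Our guarantees concern the covered fraction of a window and do not imply coverage at a given point. They are asymptotic, and the tuning sequences were chosen to keep the proofs short. We have not determined the factor $N^{o(1)}$ in the optimal coverage error, its exponent when $s<d/2$, or the constants at the transition points $r=r_k$.

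\section*{References}

\begin{description}\small
\item \textsc{Armstrong, T.B., and M.\ Koles\'ar} (2020). Simple and honest confidence intervals in nonparametric regression. \emph{Quantitative Economics} 11, 1--39.
\item \textsc{Armstrong, T.B., M.\ Koles\'ar, and M.\ Plagborg-M{\o}ller} (2022). Robust empirical Bayes confidence intervals. \emph{Econometrica} 90, 2567--2602.
\item \textsc{Barber, R.F.} (2020). Is distribution-free inference possible for binary regression? \emph{Electronic Journal of Statistics} 14, 3487--3524.
\item \textsc{Beran, R.} (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika} 74, 457--468.
\item \textsc{Cai, T.T., and M.G.\ Low} (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.
\item \textsc{Cai, T.T., M.G.\ Low, and Z.\ Ma} (2014). Adaptive confidence bands for nonparametric regression functions. \emph{Journal of the American Statistical Association} 109, 1054--1070.
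\item \textsc{Calonico, S., M.D.\ Cattaneo, and M.H.\ Farrell} (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. \emph{Journal of the American Statistical Association} 113, 767--779.
\item \textsc{Cavaliere, G., S.\ Gon\c{c}alves, M.\O.\ Nielsen, and E.\ Zanelli} (2024). Bootstrap inference in the presence of bias. \emph{Journal of the American Statistical Association} 119, 2908--2918.
\item \textsc{Cavaliere, G., S.\ Gon\c{c}alves, M.\O.\ Nielsen, and E.\ Zanelli} (2025). Improved inference for nonparametric regression and regression-discontinuity designs. arXiv:2512.00566.
\item \textsc{Gin\'e, E., and R.\ Nickl} (2010). Confidence bands in density estimation. \emph{Annals of Statistics} 38, 1122--1170.
\item \textsc{Hall, P., and J.\ Horowitz} (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. \emph{Annals of Statistics} 41, 1892--1921.
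\item \textsc{Han, Y., J.\ Jiao, and R.\ Mukherjee} (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probability Theory and Related Fields} 177, 1243--1294.
\item \textsc{Kerkyacharian, G., and D.\ Picard} (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Annals of Statistics} 24, 485--507.
\item \textsc{Lepski, O., A.\ Nemirovski, and V.\ Spokoiny} (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
\item \textsc{Low, M.G.} (1997). On nonparametric confidence intervals. \emph{Annals of Statistics} 25, 2547--2554.
\item \textsc{Nychka, D.} (1988). Bayesian confidence intervals for smoothing splines. \emph{Journal of the American Statistical Association} 83, 1134--1143.
\item \textsc{Schm\"udgen, K.} (2017). \emph{The Moment Problem}. Springer: Cham.
\item \textsc{Smolyak, S.A.} (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Mathematics Doklady} 4, 240--243.
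\item \textsc{Stefanski, L.A., and R.J.\ Carroll} (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21, 169--184.
\item \textsc{Wahba, G.} (1983). Bayesian ``confidence intervals'' for the cross-validated smoothing spline. \emph{Journal of the Royal Statistical Society B} 45, 133--150.
\end{description}

\appendix
\section{Auxiliary results}

The four lemmas below adapt standard arguments to the forms used in the text.

\begin{lemma}\label{lem:design}
Under Assumption~\ref{as:model}, consider $O(\log^2n)$ pairs, each consisting of a fixed subsample of size $n'$ and a bandwidth $g\le1$ with $n'g^d\ge\log^2n$. With probability tending to one, for every pair, each cube of side $2g$ contains at most $Cn'g^d$ points of the subsample and (\ref{eq:lp}) holds.
\end{lemma}

\begin{pf}
Partition $[0,1]^d$ into congruent cells of side between $cg/2$ and $cg$, with $c$ a small constant. By Chernoff's inequality and a union bound, with probability tending to one every cell count is between constant multiples of $n'g^d$. This gives the first claim.

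For each $x$, some reflection of $[0,1/2]^d$, scaled by $g$ and shifted to $x$, lies in $[0,1]^d$. By compactness, a polynomial of degree below $\bar s$ with unit coefficient vector is bounded away from zero on some subcube of that reflection, of fixed side. For small $c$, the image of this subcube contains a cell. Hence the local Gram matrix divided by $n'g^d$ has eigenvalues bounded away from zero, which gives the bounds on the weights.

The weights reproduce polynomials of degree below $\bar s$, so Taylor's theorem gives the bias bound. Since $\sum_iw_i=1$ and at most $Cn'g^d$ weights are nonzero, $V\asymp\tau^2$. Finally, let $u_i:=\tilde\beta(x_i)-\beta(x_i)$, so that $\|u_i\|_4\le C(\tau+g^s)$. Then
\[
\hat V-V=\sum_iw_i^2(\varepsilon_i^2-E\varepsilon_i^2)+\sum_iw_i^2(u_i^2-2\varepsilon_iu_i),
\]
and the two sums have $L_2$ norms at most $C\tau^3$ and $C\tau^2(\tau+g^s)$.
\end{pf}

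The condition on $n'g^d$ holds wherever the lemma is used. In Theorems~\ref{thm:upper} and~\ref{thm:lower} we have $(h/g)^d\le N^{1/2}\le h^{-d/2}$ and $nh^d\ge h^{-d}/C$, so $n'g^d\ge h^{-d/2}/(CK)$. In Theorem~\ref{thm:box}, $ng^d\ge Q$. In Theorem~\ref{thm:stairs} it follows from $r_1<s/d$.

\begin{lemma}\label{lem:dep}
Attach independent random variables to finitely many locations in $[0,1]^d$. Let $Z(x)$ be a jointly measurable function of $x$ and of the variables within $2g$ of $x$. If $A$ is a cube with $|A|\ge g^d$, then $\Var\av Z\le C(g^d/|A|)\sup_x\Var Z(x)$. For real $Z$, also
\[
E\sup_z\big|\av{\I{Z\le z}-P(Z\le z)}\big|\le C(g^d/|A|)^{1/2}.
\]
\end{lemma}

\begin{pf}
Write $\int_Af=\int_{[0,5g)^d}\sum_{x\in A\cap(u+5g\mathbb Z^d)}f(x)\,du$. For each $u$ the sum has $J\le C|A|/g^d$ terms, and the corresponding $Z(x)$ are independent. Minkowski's inequality gives the first claim. For the second, symmetrize and order the $Z(x)$. The expected supremum of the centered sum is then at most twice the expected absolute maximum of a simple random walk of length $J$, which is $O(J^{1/2})$.
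\end{pf}

A \emph{bump} is a smooth function $\varphi$ with values in $[0,1]$, compactly supported in $(0,1)^d$, that equals one on a set of positive volume.

\begin{lemma}\label{lem:mix}
In the Gaussian submodel, let $\varphi_1,\dots,\varphi_J$ be copies of a fixed bump, rescaled to disjoint cubes of side $g$ with $ng^d\ge\log^2n$. Let $\beta=\beta_0+\delta\sum_j\zeta_j\varphi_j$, where the $\zeta_j$ are i.i.d.\ from one of two fixed, finitely supported laws whose first $p-1\ge1$ moments agree. Then $\beta-\beta_0$ has H\"older norm at most $C|\delta|g^{-s}$. If $J(\delta^2ng^d)^p\to0$, the total variation distance between the two laws of the data tends to zero.
\end{lemma}

\begin{pf}
The first claim follows by scaling, as the supports are disjoint and separated. Given the design, the data reduce by sufficiency to independent variables $\theta_j\zeta_j+N(0,1)$, where $\theta_j^2=\delta^2\sum_i\varphi_j(x_i)^2\le C\delta^2ng^d\to0$. After a shift, we may assume that the two laws $\mu_0,\mu_1$ have mean zero. The mixture densities relative to $N(0,1)$ are
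\[
f_i(y)=\int\exp(\theta_jty-\theta_j^2t^2/2)\,d\mu_i(t)=\sum_{l\ge0}\frac{\theta_j^lm_l(\mu_i)}{l!}He_l(y).
\]
Jensen's inequality gives $f_0\ge1/2$ for large $n$. By orthogonality, the $\chi^2$ divergence in cube $j$ is at most $2\sum_{l\ge p}\theta_j^{2l}\{m_l(\mu_1)-m_l(\mu_0)\}^2/l!\le C\theta_j^{2p}$. The divergence between the products is thus at most $\exp(C\sum_j\theta_j^{2p})-1\to0$.
\end{pf}

We use two classical facts (Schm\"udgen, 2017, Chapters~1 and~9). By Richter's theorem, the integrals of finitely many integrable functions under any law are reproduced by a finitely supported law. By Gaussian quadrature, real numbers $m_0=1,m_1,\dots,m_{2k+1}$ with $(m_{i+j})_{0\le i,j\le k}$ positive definite are the moments of a finitely supported law.

\begin{lemma}\label{lem:moment}
Let $\mu$ have a positive density and finite moments of all orders.
\begin{enumerate}
\item[(i)] Let $k\ge1$. If $m_p(\nu)=m_p(\mu)$ for $p<2k$, $m_{2k}(\nu)\le m_{2k}(\mu)$, and $\nu(|t|\ge w_1)\ge\alpha$, then $w_1\le W_k(\mu)$.
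\item[(ii)] If $k\ge0$ and $w<W_k(\mu)$, some finitely supported $\nu$ with the first $2k+1$ moments of $\mu$ has $\nu(|t|>w)>\alpha$.
\item[(iii)] There are finitely supported laws $\mu^{(m)}$, with the first $m$ moments of $\mu$, that converge weakly to $\mu$.
\end{enumerate}
\end{lemma}

\begin{pf}
(i) Suppose that $W_k(\mu)<w<w_1$, so that $\pi_k(w)\le\alpha$. The supremum of the mass of $\{|t|\ge w\}$, as a function of the first $2k$ moments, is concave. The moment vector of $\mu$ is interior to its domain, because its Hankel matrix is positive definite. Evaluating a supporting affine function at point masses gives a polynomial $R$ of degree at most $2k$ with $R(t)\ge\I{|t|\ge w}$ and $\int R\,d\mu\le\alpha$.

This polynomial is nonnegative and nonconstant. It therefore has even degree $2k'$, with $1\le k'\le k$, and a positive leading coefficient. Hence
\[
\alpha\le\nu(|t|\ge w_1)\le\nu(|t|\ge w)\le\int R\,d\nu\le\int R\,d\mu\le\alpha,
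\]
and equality holds throughout. It follows that $\nu$ and $\mu$ share their first $2k'$ moments, and that $\nu$ is carried by $\{|t|<w,R(t)=0\}\cup\{|t|\ge w_1,R(t)=1\}$. All these points are local minima of $R$, so there are at most $k'$ of them. The square of the monic polynomial with these roots has degree at most $2k'$. It integrates to zero under $\nu$, and hence under $\mu$, which is impossible.

(ii) By the definition of $W_k$ and Richter's theorem, some finitely supported $\nu'$ with the first $2k$ moments of $\mu$ has $\nu'(|t|>w)>\alpha$. Choose $\epsilon>0$ with $(1-\epsilon)\nu'(|t|>w)>\alpha$. Gaussian quadrature gives a finitely supported $\nu''$ with the same $2k$ moments and any prescribed moment of order $2k+1$. Choose that moment so that $\nu:=(1-\epsilon)\nu'+\epsilon\nu''$ matches $m_{2k+1}(\mu)$.

(iii) Apply Richter's theorem to the first $m$ monomials and the first $m$ members of a countable convergence-determining family of bounded continuous functions.
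\end{pf}

\end{document}
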